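# Least Squares Learning Can Fluctuate Forever in Stationary ARX Models with Any Forecast Feedback between 1/2 and 1

Claude

*Autonomous unpublished manuscript*

## Abstract

We study ordinary least squares learning in the univariate ARX model with forecast feedback $a<1$, i.i.d. disturbances and stationary exogenous variables. The rational expectations equilibrium is unique and globally E-stable. For every $a\in(1/2,1)$ we construct a Gaussian economy with a stable equilibrium in which learning nevertheless fails. From every initial belief there is a positive probability that the endogenous variable remains stable, while the estimates never converge and the forecasts stay conditionally biased. For $a\le 1/2$ this is impossible: the estimates converge to rational expectations on almost every stable path.

JEL Code: C22, C62, D83, D84

Key words: Rational expectations, least squares learning, E-stability, projection facility

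# Chapter 1. Introduction

Rational expectations are commonly defended as the long-run outcome of statistical learning. Agents who regress the relevant variable on the right explanatory variables should, in a stationary environment, eventually stop making systematic errors. Since their forecasts influence their data, this claim needs a proof. To support the hypothesis, the proof should cover agents who start far from the equilibrium.

For exogenous stationary regressors the matter is settled. Ordinary least squares (OLS) learning converges almost surely if the coefficient $a$ with which forecasts enter the model is less than one (Bray/Savin (1986), Kottmann (1990)). This is the E-stability condition. Fourgeaud et al. (1986) and Zenner (1995) treat non-stationary regressors, the former under the restriction $a<1/2$ when there are several of them.

With lagged endogenous regressors much less is known. Marcet/Sargent (1989), following Ljung (1977), associate with OLS a differential equation for the estimates and the moment matrix. E-stability governs its local stability. They obtain almost sure convergence with a projection facility which confines the algorithm to the domain of attraction. Evans/Honkapohja (1998, 2001) prove local results without this device. Zenner (1994, Theorem 5.3) obtained a global theorem for another procedure: stochastic gradient (SG) learning converges almost surely in the ARX model if $|a|<1$ and the equilibrium is a stable process. He pointed out that no counterpart was available for OLS, and attributed the difficulty to beliefs which make the economy explode.

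This suggests that explosions are the only obstacle, so that OLS learning should succeed whenever $a<1$ and the economy remains stable. We show that this is false, and determine the feedback values for which it is true.

- If $a\le1/2$, OLS converges to rational expectations on almost every stable path.
- For every $a\in(1/2,1)$ there is a Gaussian ARX economy in which, with positive probability, the path is stable and the estimates fluctuate forever at a positive distance from the equilibrium. The estimates eventually remain in an ellipsoid around the equilibrium which contains no destabilizing belief. SG learning converges almost surely in the same economy.
- The fluctuations can be prescribed. In logarithmic time, linear combinations of the estimates can follow any given smooth dynamical system with a trapping region, to any given accuracy.

The local theory is unaffected, but its global extension fails even in the linear univariate model. The first statement adapts a Lyapunov argument of Lai/Wei (1982). The other two are the main contribution. They are existence results, and the economies we construct have many regressors.

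Instability and cycles under OLS learning are known in deterministic models (Zenner (1992), Bullard (1994), Grandmont (1998)). Here the regressors are persistently exciting and the equilibrium is locally attracting. The failure comes from pooling observations generated under different beliefs. Indeed, repeated population regression on fresh data converges for $|a|<1$ (see Hardt (2026)). The third statement is in the spirit of Smale (1976) and Andrade et al. (2021), who embed arbitrary dynamics in models of competition and of learning in games.

Chapter 2 introduces the model and Chapter 3 proves convergence for weak feedback. Chapter 4 analyses which matrices of moments an ARX economy can generate. Chapter 5 collects the results.

# Chapter 2. The Model

As in Zenner (1994), the reduced form is

$$y_{t+1}=\phi'z_t+a\,y^e_{t+1}+w_{t+1},\qquad z_t=(y_t,\dots,y_{t-p+1},x_t')'\in\mathbb R^n, \tag{2.1}$$

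where $y^e_{t+1}$ is the agents' forecast, $x_t$ is exogenous and $p\ge1$. Throughout, $a<1$, and we write

$$\kappa=1-a,\qquad b=2a-1,\qquad \bar\theta=\phi/\kappa .$$

In the rational expectations equilibrium (REE) the forecast is $\bar\theta'z_t$.

**Assumption (A.1): (Behavioural Assumption)** The forecast is $y^e_{t+1}=\theta_t'z_t$, where

$$\theta_{t+1}=\theta_t+Z_t^{-1}z_t(y_{t+1}-\theta_t'z_t),\qquad Z_t=Z_{t-1}+z_tz_t'. \tag{2.2}$$

The initial values $\theta_0,Z_{-1},y_0,\dots,y_{1-p}$ are non-random, and $Z_{-1}$ is symmetric and positive definite. □

**Assumption (A.2): (Stochastic Assumption)** The $w_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. □

**Assumption (A.3): (Exogenous Inputs)** The process $\{x_t\}$ is stationary, ergodic and independent of $\{w_t\}$. The matrix $\mathrm E[x_tx_t']$ is finite and positive definite. □

An *economy* is a model (2.1) satisfying (A.1)–(A.3). It is *Gaussian* if $w_t$ is normal and $x_t$ is a finite moving average of i.i.d. standard normal vectors. A path is *stable* if

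$$\sum_{s\le t}y_s^2=O(t)\qquad\text{and}\qquad y_t^2=o(t). \tag{2.3}$$

Put $d_t=\theta_t-\bar\theta$ and $e_t=d_t'z_t$. Then

$$y_{t+1}=(\bar\theta+ad_t)'z_t+w_{t+1},\qquad d_{t+1}=d_t+Z_t^{-1}z_t(w_{t+1}-\kappa e_t). \tag{2.4}$$

The conditional bias of the forecast is $\kappa e_t$.

## The Associated Differential Equation

Let $\mathcal S$ be the open set of all $d$ for which the autoregression in (2.4), with $d_t\equiv d$, is stable. The REE is stable if $0\in\mathcal S$. For $d\in\mathcal S$ let $M(d)$ be the stationary value of $\mathrm E[z_tz_t']$. We call $M$ the *moment function* of the economy. It is smooth, and it is positive definite by (A.2) and (A.3). The differential equation of Marcet/Sargent is

$$R\,\dot d=-\kappa M(d)\,d,\qquad \dot R=M(d)-R. \tag{2.5}$$

We denote this system by $[M]$ and consider it for $d\neq0$ and arbitrary invertible $R$. We use the same notation for any smooth matrix function $M$, symmetric or not. Replacing $R$ by $M(d)$ in the first equation gives the E-stability equation $\dot d=-\kappa d$, all of whose solutions tend to zero.

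# Chapter 3. Convergence Analysis

In this chapter $\mathcal F_t$ is generated by $w_1,\dots,w_t$ and the whole process $\{x_s\}$.

## Preliminary Results

**Lemma 3.1: (Chow (1965), Lai/Wei (1982))** If $\{u_t\}$ is adapted, then $\sum_{s\le t}u_sw_{s+1}=O(1)+o(\sum_{s\le t}u_s^2)$ a.s.

**Proposition 3.2: (Robbins/Siegmund (1971))** Let $U_t,\alpha_t,\beta_t$ be non-negative and adapted, with $\mathrm E[U_{t+1}|\mathcal F_t]\le(1+\alpha_t)U_t+\beta_t$. Then $U_t$ has a finite limit a.s. on the event $[\sum(\alpha_t+\beta_t)<\infty]$.

## Main Result

**Theorem 3.3:** In every economy with $a<\frac12+\frac1{2n}$ we have $\theta_t\to\bar\theta$ a.s. on the event (2.3).

**Proof:** We argue on the event (2.3), where $Z_t/t$ is bounded and $\|z_t\|^2=o(t)$.

We claim that $\liminf\lambda_{\min}(Z_t)/t>0$. Otherwise there is a unit vector $\alpha$ such that $t^{-1}\sum_{s\le t}(\alpha'z_s)^2\to0$ along a subsequence. By (A.3), $\alpha$ has a non-zero coefficient on some $y_{s-i}$. Take the smallest such $i$ and call the coefficient $\alpha_i$. Lemma 3.1, applied to each coordinate, gives
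$$t^{-1}\sum_{s\le t}w_{s-i}\,\alpha'z_s\to\alpha_i\sigma^2\ne0.$$
This contradicts the Cauchy–Schwarz inequality and proves the claim. Consequently $h_t=z_t'Z_t^{-1}z_t\to0$.

Let $V_t=d_t'Z_{t-1}d_t$ and $\Delta_t=\det Z_t$, so that $\Delta_{t-1}/\Delta_t=1-h_t$. From (2.4),

$$\mathrm E[V_{t+1}|\mathcal F_t]=V_t+(b+\kappa^2h_t)e_t^2+\sigma^2h_t .$$

Moreover $e_t^2\le V_t\,z_t'Z_{t-1}^{-1}z_t=V_th_t/(1-h_t)$. Choose $\beta$ with $b^+=\max(b,0)<\beta<1/n$, and put $U_t=V_t\Delta_{t-1}^{-\beta}$. Then

$$\mathrm E[U_{t+1}|\mathcal F_t]\le(1-h_t)^\beta\Big(1+\frac{(b^++\kappa^2h_t)h_t}{1-h_t}\Big)U_t+\sigma^2\,\frac{\Delta_t-\Delta_{t-1}}{\Delta_t^{1+\beta}} .$$

The factor of $U_t$ is at most one for small $h_t$, and the last term is summable. By Proposition 3.2, $U_t$ is bounded. Hence $\|d_t\|^2=O(t^{n\beta-1})\to0$. ■

# Chapter 4. Moment Analysis

From now on $1/2<a<1$. We first find a schedule of second moments under which OLS amplifies its errors. We then let some of the estimates act as a clock which runs this schedule, so that no outside time dependence remains. Next we reproduce the resulting moment function in an ARX economy. Finally we return to the stochastic algorithm.

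## Traps

**Definition 4.1:** Let $\varphi_s$ be the flow of a smooth vector field on an open set $U$. A *trap* is a non-empty compact set $K\subset U$ such that, for some $S>0$, all solutions starting in $K$ exist in $U$ on $[0,S]$ and $\varphi_S(K)\subset\operatorname{int}K$. Its *range* is the compact, forward invariant set $K^*=\bigcup_{0\le s\le S}\varphi_s(K)$. □

Part (iv) of the next lemma is an elementary form of the theorem of Tikhonov (1952). All functions in the lemma are smooth.

**Lemma 4.2:** If $\dot X=f(X)$ has a trap $K$, then so does each of the following systems.

(i) $\dot X=\tilde f(X)$, where $\tilde f$ is sufficiently close to $f$, uniformly on a given compact neighbourhood of $K^*$.

(ii) $\dot X=F(X,Y)$, $\dot Y=-cY$, where $c>0$ and $F(X,0)=f(X)$.

(iii) $\dot X=f(X)$, $\dot Y=\psi(X)-Y$.

(iv) $\dot X=F_\Lambda(X,Y)$, $\dot Y=\Lambda G_\Lambda(X,Y)$, with $Y$ scalar and $\Lambda$ large. Here $F_\Lambda\to F$ and $G_\Lambda\to-k(X)(Y-\psi(X))$ locally uniformly as $\Lambda\to\infty$, with $k>0$ and $F(X,\psi(X))=f(X)$.

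In each case we can arrange that, on the range of the new trap, $X$ is arbitrarily near $K^*$ and $\dot X$ is arbitrarily near $f(X)$.

**Proof:** Let $K'\subset U$ be a compact neighbourhood of $K^*$. Consider a curve which starts in $K$ and for which $\|\dot X-f(X)\|$ is sufficiently small while it lies in $K'$. By Gronwall's inequality it stays in $\operatorname{int}K'$ up to time $S$, and it then lies in $\operatorname{int}K$. This proves (i).

For (ii) take $K\times\{\|Y\|\le r\}$ with $r$ small. For (iii) take the same set with $r>\max_{K^*}\|\psi\|$.

For (iv) take $\{X\in K,\ |Y-\psi(X)|\le r\}$ with $r$ small. If $X\in K'$ and $|Y-\psi(X)|=r$, the derivative of $|Y-\psi(X)|$ is at most $-\Lambda(kr-o(1))+O(1)$, which is negative for large $\Lambda$. Thus $|Y-\psi(X)|<r$ at positive times as long as $X\in K'$, and the first observation applies. ■

## An Amplifying Schedule

Fix an integer $m>1/b$. Let $\iota_j$ denote the unit vectors and $\mathbf 1$ the vector of ones. Put
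$$\mathcal C_i=\{g\in\mathbb R^m\setminus\{0\}:\ 0\le g_j\le g_i\text{ for all }j\}.$$

**Lemma 4.3:** There are $s_0>0$ and a smooth, symmetric, positive definite matrix function $P_0(s)$, equal to $I$ outside $(0,s_0)$, with the following properties. The matrix $H_0=\dot P_0+P_0$ is positive definite, and every solution of $P_0\dot g=-\kappa H_0g$ with $g(0)\in\mathcal C_1$ satisfies

$$\mathbf 1'g>0\ \text{ on }[0,s_0],\qquad g(s_0)\in\operatorname{int}\mathcal C_1,\qquad g_1(s_0)>2g_1(0). \tag{4.1}$$

**Proof:** We construct a piecewise smooth path $Z$ from $I$ to a multiple of $I$, with $\dot Z$ positive definite, and follow the solutions of

$$Z\dot g=-\kappa\dot Zg. \tag{4.2}$$

This equation does not depend on the parametrization of the path.

There are $m$ stages, each consisting of two pieces. A piece starts at a diagonal matrix $D^2$ and has the form $DY(\tau)D$, $1\le\tau\le2$, with $Y(1)=I$ and $Y(2)$ diagonal. Along it, $Dg$ solves (4.2) with $Y$ in place of $Z$. At the end points of the pieces we write $\hat g=Z^{1/2}g$. Suppose that $\hat g\in\mathcal C_i$ when stage $i$ begins, and let $j=i+1$ modulo $m$.

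The first piece passes part of the error from coordinate $i$ to coordinate $j$. With $\chi(\tau)=(\tau-1)(2-\tau)$, put

$$Y(\tau)=\tau I+(\tau^2-\tau)\iota_j\iota_j'-\beta\tau\chi(\tau)(\iota_i\iota_j'+\iota_j\iota_i').$$

For small $\beta>0$, $\dot Y$ is positive definite. The fundamental matrix multiplies the coordinates other than $i,j$ by $\tau^{-\kappa}$. On the pair $(i,j)$ it equals $\operatorname{diag}(\tau^{-\kappa},\tau^{-2\kappa})+O(\beta)$. Its $(j,i)$ entry is $\beta f(\tau)+O(\beta^2(\tau-1))$, where $f(1)=0$ and, by row $j$ of (4.2),

$$\tau^2\dot f+2\kappa\tau f=\kappa\tau^{1-\kappa}\dot\chi .$$

Integration by parts yields

$$\tau^{2\kappa}f(\tau)=\kappa\tau^{-a}\chi(\tau)+\kappa a\int_1^\tau u^{-a-1}\chi(u)\,du\ \ge\ c(\tau-1)$$

with $c>0$. Fix $\beta$ sufficiently small. Then all coordinates remain non-negative along the piece, and positive coordinates remain positive. At its end, $\hat g_j$ is at least $c_1$ times the initial $\hat g_i$, and every coordinate of $\hat g$ is at most $c_2$ times that value. The constants $c_1,c_2>0$ depend only on $a$ and $\beta$.

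The second piece is $Y(\tau)=\tau I+(\tau^k-\tau)\iota_j\iota_j'$ with $k$ large. Since $\frac12-\kappa=b/2$, it multiplies $\hat g_j$ by $2^{kb/2}$ and the other coordinates by $2^{b/2}$. Afterwards $\hat g\in\mathcal C_j$, and $\hat g_j$ is strictly the largest coordinate.

After $m$ stages we have $Z=\rho I$ with $\rho=4^m2^k$, and $g\in\operatorname{int}\mathcal C_1$. The coordinate $g_1$ has been multiplied by at least

$$\rho^{-1/2}c_1^m2^{kmb/2}=(c_1/2)^m\,2^{k(mb-1)/2}.$$

This exceeds $2$ for large $k$.

Parametrize the path with positive speed by $s\in[0,\log\rho]$. Put $P_0=e^{-s}Z$ on this interval and $P_0=I$ elsewhere. Then $\dot P_0+P_0$ is uniformly positive definite, and (4.2) is the equation in the lemma. Finally, convolve $P_0$ with a narrow smooth probability kernel and shift the time origin. This changes $P_0$ little in the supremum norm and $H_0$ little in $L^1$. The strict conditions (4.1) therefore persist. ■

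## Quadratic Moment Functions

Call a matrix function on $\mathbb R^r$ *quadratic* if it has the form

$$M(\vartheta)=M_0+\sum_{j=1}^{l}(c_j'\vartheta)^2\,\ell_j\ell_j' \tag{4.3}$$

with $M_0$ symmetric and positive definite and $c_j,\ell_j\in\mathbb R^r$.

**Proposition 4.4:** There is a quadratic $M$ such that $[M]$ has a trap.

**Proof:** *Step 1: A clock.* Extend $P_0$ and $H_0$ from $[0,s_0+1]$ periodically. Let $\psi\ge0$ be a non-zero smooth function with the same period, supported within each period in $(s_0,s_0+1)$. For $\mathbf 1'g>0$ and invertible $P$, consider

$$P\dot g=-\kappa H_0(\tau)g,\quad \dot P=H_0(\tau)-P,\quad \dot\tau=\frac1{1+\psi(\tau)g_1^2},\quad\dot\varrho=1-\varrho. \tag{4.4}$$

We regard $\varrho$ and $2\pi\tau/(s_0+1)$ as polar coordinates of a point $\eta\in\mathbb R^2$.

Since $P_0$ is constant where $\dot\tau\neq1$, the difference $P-P_0(\tau)$ decays exactly like $e^{-s}$. Suppose it is zero. Then Lemma 4.3 describes the motion for $0\le\tau\le s_0$. For $s_0\le\tau\le s_0+1$ the direction of $g$ is constant and
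$$\frac{d}{d\tau}g_1^{-2}=2\kappa(g_1^{-2}+\psi).$$
Scale $\psi$ so that this second phase maps $g_1^{-2}$ to $e^{2\kappa}g_1^{-2}+1$. If $g_1\ge1/2$ at $\tau=0$, then $g_1>1$ at $\tau=s_0$. Hence $1<g_1^{-2}<1+e<4$ at the end of the period.

By continuity, for small $\epsilon$ the first return map sends

$$K_0=\{\tau=0,\ g\in\mathcal C_1,\ \tfrac12\le g_1\le1,\ \|P-I\|\le\epsilon,\ |\varrho-1|\le\epsilon\}$$

into its interior relative to the section $\tau=0$. The union $K$ of the forward orbits of $K_0$ is therefore compact. If $S$ exceeds the largest return time, $\varphi_S(K)$ lies in the open set $\bigcup_{s>0}\varphi_s(\operatorname{int}K_0)\subset K$. So $K$ is a trap, for every sufficiently large $S$.

*Step 2: Reduction of the degree.* Choose $\epsilon_0>0$ with $H_0\ge\epsilon_0I$. By a partition of unity, $H_0(\tau)-\epsilon_0I$ is uniformly close to a finite sum $\sum_j\psi_j(\tau)\ell_j\ell_j'$ with continuous $\psi_j\ge0$. Approximate the functions $\sqrt{\psi_j}$ and the velocity of $\eta$ by polynomials. By Lemma 4.2(i) a trap remains.

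By Lemma 4.2(iv) we may replace any occurrence of a polynomial $\pi$ in $(g,\eta)$ by a new coordinate $Y$ of $\eta$, governed by $\dot Y=-\Lambda(Y-\pi)$. Do this first for the polynomials approximating $\sqrt{\psi_j}$. Then, as long as $\dot\eta$ contains a monomial of degree at least three, do it for a product of two factors of that monomial. Each replacement of the second kind lowers the degree of one monomial and adds only an equation of degree two. (Kerner (1981) gives a related, exact reduction.) After finitely many replacements we obtain a system with a trap,

$$P\dot g=-\kappa H(\eta)g,\qquad\dot P=H(\eta)-P,\qquad\dot\eta=F(g,\eta),\qquad \mu:=\mathbf 1'g>0. \tag{4.5}$$

Here $H(\eta)=\epsilon_0I+\sum_j\eta_j^2\ell_j\ell_j'$, where some $\ell_j$ may be zero, and $F$ is a polynomial of degree at most two.

*Step 3: The clock as a block of estimates.* Add a scalar coordinate $\delta$ and put $\vartheta=(g,\delta,\eta)$. Let $G(g,\delta,\eta)$ be the vector of quadratic forms determined by
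$$-\kappa\big(\eta+G(g,1,\eta)\big)=F(g,\eta).$$
With $N=\Lambda(\delta^2-1)$, define

$$\hat M(\vartheta)=\begin{pmatrix}H&0&0\\N\mathbf 1'&1&0\\0&G&I\end{pmatrix},\qquad R=\begin{pmatrix}P&0&0\\\bar N\mathbf 1'&1&0\\0&\bar G&I\end{pmatrix}.$$

Matrices $R$ of this form constitute an affine space which is invariant under $[\hat M]$. On it, the system consists of the first two equations of (4.5) together with

$$\begin{aligned}\dot\delta&=-\kappa\delta-\kappa N\mu-\bar N\dot\mu,&\qquad\dot{\bar N}&=N-\bar N,\\ \dot\eta&=-\kappa\eta-\kappa G\delta-\bar G\dot\delta,&\dot{\bar G}&=G-\bar G.\end{aligned}$$

Note that $\dot\mu$ is a function of $(g,P,\eta)$.

Use $N$ as a coordinate in place of $\delta=(1+N/\Lambda)^{1/2}$. As $\Lambda\to\infty$ we have, locally uniformly, $\delta\to1$ and

$$\dot N/\Lambda=2\delta\dot\delta\to-2\kappa\mu(N-N^*),\qquad N^*=-\frac{\kappa+\bar N\dot\mu}{\kappa\mu}.$$

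Since $\mu>0$, this is the situation of Lemma 4.2(iv). In the reduced system $N=N^*$, $\delta=1$ and $\dot\delta=0$. It therefore consists of (4.5) and

$$\frac{d}{ds}\big(\mu^{1/\kappa}\bar N\big)=-\mu^{1/\kappa-1}-\mu^{1/\kappa}\bar N,\qquad\dot{\bar G}=G(g,1,\eta)-\bar G.$$

The reduced system has a trap by Lemma 4.2(iii). By (iv), so does $[\hat M]$ on the affine space, for a large $\Lambda$ which we now fix. The component of $R$ transverse to that space satisfies $\dot Y=-Y$. By (ii), the full system $[\hat M]$ has a trap.

*Step 4: Symmetrization.* Assign the levels $0,1,2$ to the coordinates of $g,\delta,\eta$, respectively, and put $D=\operatorname{diag}(I,\epsilon,\epsilon^2I)$. Consider a non-zero entry $\hat M_{ij}$ below the block diagonal. If $j$ has level $k$, then $i$ has level $k+1$. Write $\hat M_{ij}=Q_{ij}^+-Q_{ij}^-$, where each $Q_{ij}^\pm$ is a non-negative constant plus a sum of squares of linear forms. Put

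$$\ell_{ij}^\pm=\epsilon^{k/2}\big(\epsilon^{1/4}\iota_j\pm\epsilon^{3/4}\iota_i\big),\qquad M_\epsilon=D\operatorname{diag}(H,1,I)+\sum_{i,j,\pm}Q_{ij}^\pm\,\ell_{ij}^\pm(\ell_{ij}^\pm)' .$$

Then $M_\epsilon$ is quadratic. Moreover $D^{-1}\ell_{ij}^\pm(\ell_{ij}^\pm)'=\pm\iota_i\iota_j'+O(\epsilon^{1/2})$, so $D^{-1}M_\epsilon\to\hat M$ locally uniformly. By Lemma 4.2(i), $[D^{-1}M_\epsilon]$ has a trap for small $\epsilon$. The map $R\mapsto DR$ carries this system into $[M_\epsilon]$. ■

## Realization by an ARX Economy

We reproduce each term of (4.3) by a weakly damped oscillator. The oscillators are coupled so that beliefs shift their frequencies but leave their damping unchanged. Below, $L$ is the lag operator.

**Lemma 4.5:** Let $M$ be quadratic and let $\mathcal B\subset\mathbb R^r$ be a closed ball. There are an $\mathbb R^r$-valued polynomial $\Gamma$ with $\Gamma(0)=0$ and a finite Gaussian moving average $v_t$ with non-singular covariance such that the following holds.

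(i) $1-a\vartheta'\Gamma(\lambda)\ne0$ for all $\vartheta\in\mathcal B$ and all complex $|\lambda|\le1$.

(ii) The covariance matrix $\tilde M(\vartheta)$ of

$$v_t+k_\vartheta(L)\,\vartheta'v_t,\qquad k_\vartheta=\frac{a\Gamma}{1-a\vartheta'\Gamma},$$

is within any prescribed distance of $M(\vartheta)$, uniformly on $\mathcal B$.

**Proof:** It suffices to find a real rational $\Gamma$ without poles in the closed unit disc, and a continuous, even, real spectral density $F$ for $v_t$. We can then approximate $\Gamma$ uniformly by Taylor polynomials and $F^{1/2}$ by cosine polynomials. Spectral densities refer to the measure $d\omega/2\pi$ on $[-\pi,\pi]$.

Choose distinct $\omega_1,\dots,\omega_l\in(0,\pi)$ and put $q_j=2\cos\omega_j$. For small $\epsilon,\nu>0$, let

$$Q(\lambda)=e^{-\nu}\lambda+\frac{e^{\nu}}{\lambda},\qquad a\Gamma(\lambda)=\epsilon\sum_j\frac{\ell_j}{Q(\lambda)-q_j}.$$

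Then $\Gamma(0)=0$. Also $1-a\vartheta'\Gamma=\prod_j(Q-\tilde q_j)/\prod_j(Q-q_j)$, where the numerator is a real monic polynomial in $Q$ within $O(\epsilon)$ of the denominator. For small $\epsilon$ its roots are real and simple, of the form $\tilde q_j=2\cos\tilde\omega_j$ with $\tilde\omega_j=\omega_j+O(\epsilon)$. Since $Q(\lambda)\in[-2,2]$ only for $|\lambda|=e^\nu$, there are no poles or zeros in the closed unit disc. This proves (i).

Partial fractions give

$$k_\vartheta=\epsilon\sum_j\frac{\tilde\ell_j}{Q-\tilde q_j},\qquad\tilde\ell_j=\ell_j+O(\epsilon).$$

The real quantities $\tilde q_j,\tilde\ell_j$ do not depend on $\nu$, and the estimates are uniform on $\mathcal B$.

Choose even continuous functions $\psi_0,\dots,\psi_l\ge0$ as follows. The function $\psi_0$ has integral one and vanishes near all $\pm\omega_j$. For $j\ge1$, $\psi_j$ equals $4\sin^2\omega$ near $\pm\omega_j$ and vanishes near $\pm\omega_i$, $i\ne j$. Put

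$$F=\psi_0M_0+\nu\epsilon^{-2}\sum_{j\ge1}\psi_j\,c_jc_j' .$$

The covariance in question is $\int(I+k_\vartheta\vartheta')F(I+k_\vartheta\vartheta')^*\,d\omega/2\pi$. On the support of $\psi_0$ we have $k_\vartheta=O(\epsilon)$, so the first term of $F$ contributes $M_0+O(\epsilon)$.

For the second term, fix $\epsilon$ and let $\nu\to0$. We have $Q(e^{i\omega})=2\cos(\omega+i\nu)$. Hence

$$|Q-\tilde q_j|^2\sim4\sin^2\tilde\omega_j\,\big((\omega\mp\tilde\omega_j)^2+\nu^2\big)\qquad\text{as }(\omega,\nu)\to(\pm\tilde\omega_j,0),$$

and $|Q-\tilde q_j|$ is bounded below away from these points. Thus $\nu|Q-\tilde q_j|^{-2}d\omega/2\pi$ converges to point masses $1/(8\sin^2\tilde\omega_j)$ at $\pm\tilde\omega_j$. All terms without such a squared denominator contribute $O(\nu\log(1/\nu))$. The contribution of the second term therefore tends to $\sum_j(c_j'\vartheta)^2\tilde\ell_j\tilde\ell_j'$, uniformly on $\mathcal B$. Choosing first $\epsilon$ and then $\nu$ small proves (ii). ■

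**Proposition 4.6:** There is a Gaussian economy with feedback $a$, in whose REE the $y_t$ are i.i.d., such that (2.5) has a trap. On the range of the trap, $d$ lies in the interior of a compact ellipsoid $\mathcal E\subset\mathcal S$ centred at zero.

**Proof:** Take the quadratic function and the trap of Proposition 4.4. Let $\mathcal B$ be a ball centred at zero whose interior contains all values of $\vartheta$ on the range. By Lemmas 4.5 and 4.2(i) we can choose $\Gamma$ and $v_t$ so that $[\tilde M]$ has a trap with the same property.

Let $p=\deg\Gamma$. Let $\xi_t$ be i.i.d. standard normal, and take $\xi,v,w$ independent. For large $\Lambda$, consider the economy

$$x_t=\begin{pmatrix}\xi_t\\ v_t-\Lambda\Gamma(L)\xi_t\end{pmatrix},\qquad y_{t+1}=\kappa\Lambda\xi_t+a\,y^e_{t+1}+w_{t+1}. \tag{4.6}$$

Its REE is $y_{t+1}=\Lambda\xi_t+w_{t+1}$.

Put $u_{t+1}=y_{t+1}-\Lambda\xi_t$. Adding $\Gamma(L)y_{t+1}$ to the second block of $x_t$ and rescaling the lags of $y$ is an invertible linear transformation of $z_t$. It produces the regressors

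$$\zeta_t=v_t+\Gamma(L)u_{t+1},\qquad\pi_{t,0}=\xi_t,\qquad\pi_{t,i}=\xi_{t-i}+\Lambda^{-1}u_{t+1-i}\quad(1\le i\le p).$$

System (2.5) is equivariant under such transformations. Let $(\vartheta,\gamma_0,\dots,\gamma_p)$ be the corresponding coordinates of $d$. For fixed beliefs,

$$u_{t+1}=a\Big(\vartheta'\zeta_t+\sum_i\gamma_i\pi_{t,i}\Big)+w_{t+1}.$$

The autoregressive polynomial is $1-a\vartheta'\Gamma(\lambda)-a\Lambda^{-1}\sum_{i\ge1}\gamma_i\lambda^i$. Let $\mathcal E$ be the ball in the coordinates $(\vartheta,\gamma)$ with centre zero and the same radius as $\mathcal B$. By Lemma 4.5(i), $\mathcal E\subset\mathcal S$ for large $\Lambda$.

As $\Lambda\to\infty$ and $\sigma\to0$, the moment function converges uniformly on $\mathcal E$ to the covariance matrix $M^\infty(\vartheta,\gamma)$ of

$$\zeta_t=v_t+k_\vartheta(L)\Big(\vartheta'v_t+\sum_j\gamma_j\xi_{t-j}\Big),\qquad\xi_t,\dots,\xi_{t-p}.$$

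By Lemma 4.2(i) it suffices to find a trap for $[M^\infty]$ over $\operatorname{int}\mathcal E$.

Since $k_\vartheta(0)=0$, the variable $\xi_{t-i}$ is uncorrelated with $\zeta_t$ whenever $\gamma_0=\dots=\gamma_{i-1}=0$. The row of $M^\infty$ belonging to $\gamma_i$ is then a unit row. Let $\rho_i$ be the corresponding row of $R$ minus this unit row, and let $R_{12}$ be the $(\vartheta,\gamma)$ block of $R$. Consider the list

$$\rho_0,\ \gamma_0,\ \rho_1,\ \gamma_1,\ \dots,\ \rho_p,\ \gamma_p,\ R_{12}.$$

Where all its predecessors vanish, each member of the list satisfies $\dot Y=-Y$ or $\dot Y=-\kappa Y$. Where all members vanish, the system is $[\tilde M]$. Applying Lemma 4.2(ii) to the members in reverse order gives the required trap. ■

## The Stochastic Algorithm

It remains to show that the algorithm can enter a trap and stay there. Results of this kind are standard in stochastic approximation (Benveniste et al. (1990), Benaïm (1999)). Since our regressors are unbounded and endogenous, we give a direct proof, using the Poisson equation method of the former.

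Put

$$W_t=\tfrac1t(Z_{t-1}d_t,\ Z_{t-1}),\qquad J_t=\big(z_t(y_{t+1}-\bar\theta'z_t),\ z_tz_t'\big),\qquad\bar J(d)=\big(aM(d)d,\ M(d)\big).$$

Then (2.2) reads $(t+1)W_{t+1}=tW_t+J_t$. In the coordinates $W=(Rd,R)$, system (2.5) reads

$$\dot W=\bar J(d(W))-W. \tag{4.7}$$

We now use the filtration generated by the Gaussian innovations of $x$ and $w$.

**Lemma 4.7:** Consider a Gaussian economy, a compact set $C\subset\mathcal S$ and $\epsilon>0$. For all sufficiently large $T$ the following holds. Let the economy start at time $t_0\in\{0,T\}$ and be driven by forecasts $(\bar\theta+\beta_t)'z_t$. Suppose that $\beta_t\in C$ is adapted and that $\|\beta_t-\beta_{t-1}\|\le t^{-1/2}$ for $t>t_0$, $t\ne T$. Then, with probability at least $1-\epsilon$,

$$\|J_t\|\le t^{1/4}\quad\text{and}\quad\Big\|\sum_{s=t_0}^{t-1}\big(J_s-\bar J(\beta_s)\big)\Big\|\le\epsilon t\qquad\text{for all }t\ge T. \tag{4.8}$$

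**Proof:** Stack the lags of $y$ and the innovations entering $x_t$ into a vector $X_t$. Then $z_t$ is linear in $X_t$, and $X_{t+1}=A(\beta_t)X_t+B\varepsilon_{t+1}$ with i.i.d. standard normal $\varepsilon_t$. The matrix $A(d)$ is affine in $d$ and has spectral radius less than one on $C$.

By compactness there is $k$ with $\|A(d)^k\|\le1/4$ on $C$. Any sufficiently late product of $k$ consecutive matrices $A(\beta_t)$ which does not straddle $T$ thus has norm at most $1/2$. Products of these matrices therefore decay geometrically, with non-random constants independent of $T$ and $\{\beta_t\}$. Hence every moment of $X_t$ and of $J_t$ is uniformly bounded.

The linear map $\mathcal L_d(\Sigma)=\Sigma-A(d)\Sigma A(d)'$ is invertible, and the stationary covariance is $\Sigma(d)=\mathcal L_d^{-1}(BB')$. We have

$$\mathcal L_{\beta_t}\big(X_tX_t'-\Sigma(\beta_t)\big)=X_tX_t'-\mathrm E_t[X_{t+1}X_{t+1}'].$$

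Apart from the term $(z_tw_{t+1},0)$, the difference $J_t-\bar J(\beta_t)$ is linear in $X_tX_t'-\Sigma(\beta_t)$. Consequently

$$J_t-\bar J(\beta_t)=\mathcal Q(\beta_t)\big(X_tX_t'-X_{t+1}X_{t+1}'\big)+m_{t+1}.$$

Here the linear maps $\mathcal Q(d)$ are Lipschitz in $d\in C$, and the $m_t$ are martingale differences with bounded fourth moments.

Summation by parts and Burkholder's inequality show that the sum in (4.8) has $L^4$ norm $O(\sqrt t)$. By Markov's inequality, each of the two bounds in (4.8) fails at time $t$ with probability $O(t^{-2})$. Summing over $t\ge T$ completes the proof. ■

**Proposition 4.8:** Suppose that (4.7) has a trap $K$ for a Gaussian economy. Let $K'$ be a compact neighbourhood of $K^*$ in the domain of the system, and let $0<\epsilon<1$. Let $\mathcal A_T$ be the event that, for all $t\ge T$,

$$W_t\in K',\qquad\|z_t\|^2\le t^{1/4},\qquad\max_{t\le t'\le t/\epsilon}\|W_{t'}-\varphi_{\log(t'/t)}(W_t)\|\le\epsilon. \tag{4.9}$$

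(i) For any initial values, $\mathrm P(\mathcal A_T)>0$ for large $T$.

(ii) There is $W^\circ\in K$, with symmetric positive definite second component, such that $\mathrm P(\mathcal A_T)\to1$ as $T\to\infty$ if the algorithm is started at time $T$ from $W_T=W^\circ$.

**Proof:** Take $W^\circ\in\bigcap_{j\ge0}\varphi_{jS}(K)$. This point lies in $\operatorname{int}K$, and its backward orbit stays in $K^*$. Let $d^\circ(s)$, $s\le0$, be the beliefs along that orbit. By (4.7),

$$W^\circ=\int_{-\infty}^0e^s\bar J(d^\circ(s))\,ds. \tag{4.10}$$

In particular, the second component of $W^\circ$ is symmetric and positive definite.

We define an auxiliary economy. Its estimates are computed from its data by (2.2), but its forecasts are $(\bar\theta+\beta_t)'z_t$. For $t<T$, put
$$\beta_t=d^\circ\big(\log(\max(t,\sqrt T)/T)\big).$$
Let $\tau$ be the first time $t\ge T$ at which either $W_t\notin K'$, or $t>T$ and $\|d_t-d_{t-1}\|>t^{-1/2}$. Put $\beta_t=d_t$ for $T\le t<\tau$, and $\beta_t=\beta_{\tau-1}$ for $t\ge\tau$.

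For large $T$, Lemma 4.7 applies with $C=d(K')$ and a tolerance $\epsilon'$ which we may take as small as we wish. We work on the event (4.8). The average $T^{-1}\sum_{t<T}\bar J(\beta_t)$ converges to the integral (4.10). So $W_T\in K$ if $\epsilon'$ is small and $T$ is large.

Put $\Lambda=\max(2e^S,1/\epsilon)$. Choose $r>0$ such that solutions starting within $r$ of $K^*$ keep a distance $r$ from the complement of $K'$ up to time $\log\Lambda$. Suppose that $T\le t<\tau$ and that $W_t$ is within $r$ of $K^*$. For $t\le t'\le\min(\tau,\Lambda t)$, (4.8) gives

$$t'W_{t'}=tW_t+\sum_{s=t}^{t'-1}\bar J(d(W_s))+O(\epsilon't').$$

The curve $\tilde W_u=\varphi_{\log(u/t)}(W_t)$ satisfies $\frac d{du}(u\tilde W_u)=\bar J(d(\tilde W_u))$. It therefore obeys the same relation with error $O(1)$. The discrete Gronwall inequality yields

$$\|W_{t'}-\tilde W_{t'}\|\le c(\epsilon'+1/T), \tag{4.11}$$

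with $c$ independent of $t$, $T$ and $\epsilon'$. When the right side is small, $W_{t'}\in K'$. By the bound on $J$, also $\|d_{t'}-d_{t'-1}\|=O(t^{-3/4})$ for $t'>t$. Hence $t'\ne\tau$, which means that $\tau>\Lambda t$.

If $W_t\in K$, then (4.11) shows that $W_{\lceil e^St\rceil}\in K$ and that the intermediate values are within $r$ of $K^*$. Induction from $t=T$ gives $\tau=\infty$, and (4.11) gives (4.9).

Thus $\mathcal A_T$ has probability at least $1-\epsilon'$ in the economy whose forecasts are prescribed before $T$ and follow (A.1) from $T$ on. This economy differs from the true one only in the conditional means of the finitely many conditionally normal variables $y_1,\dots,y_T$. The two laws of the data are therefore mutually absolutely continuous, which proves (i). For (ii), use the same argument with $t_0=T$ and omit the prescribed phase. ■

# Chapter 5. Convergence and Non-Convergence Results

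## The Critical Feedback

**Theorem 5.1:** For every $a\in(1/2,1)$ there are a Gaussian economy with feedback $a$ and a stable REE, and a compact ellipsoid $\mathcal E\subset\mathcal S$ centred at zero, with the following properties.

(i) For all initial values there is a positive probability that the path is stable, that $\theta_t-\bar\theta\in\operatorname{int}\mathcal E$ for all large $t$, that $\theta_t$ has no limit, and that

$$\liminf_{t\to\infty}\|\theta_t-\bar\theta\|>0,\qquad\liminf_{t\to\infty}\frac1t\sum_{s\le t}\big(y^e_{s+1}-\mathrm E[y_{s+1}|\mathcal F_s]\big)^2>0. \tag{5.1}$$

(ii) For suitable $\theta_0$ and $Z_{-1}$ this probability is arbitrarily close to one, even if we require $\theta_t-\bar\theta\in\operatorname{int}\mathcal E$ for all $t\ge0$.

These properties persist under small changes of $a$, $\phi$, $\sigma$ and the moving average coefficients of $x_t$.

**Proof:** Take the economy of Proposition 4.6. Apply Proposition 4.8 with $K'$ so small that $d(K')\subset\operatorname{int}\mathcal E\setminus\{0\}$. On $\mathcal A_T$ the path is stable, and both $\|d_t\|$ and $\|Z_{t-1}d_t\|/t$ are bounded away from zero for $t\ge T$.

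By (2.4),
$$Z_{t-1}d_t=Z_{-1}d_0+a\sum_{s<t}z_se_s+\sum_{s<t}z_sw_{s+1}.$$
The last sum is $o(t)$ by Lemma 3.1. The Cauchy–Schwarz inequality now gives $\liminf t^{-1}\sum_{s<t}e_s^2>0$, which proves (5.1).

On $K'$ the velocity $\dot d=-\kappa R^{-1}M(d)d$ does not vanish. Shrinking $K'$ if necessary, we find $s_1,c>0$ such that $d$ moves by at least $c$ between $W$ and $\varphi_{s_1}(W)$, for every $W\in K'$. If $\epsilon$ in (4.9) is small, $\theta_t$ is therefore not a Cauchy sequence. This proves (i).

For (ii), write $W^\circ=(R^\circ d^\circ,R^\circ)$. Choose $\theta_0=\bar\theta+d^\circ$ and $Z_{-1}=TR^\circ$, and apply Proposition 4.8(ii) after relabelling time. The last assertion follows from Lemma 4.2(i), because (2.5) depends continuously on the parameters. ■

Together with Theorem 3.3, this answers the question of Chapter 1.

**Corollary 5.2:** For $a<1$ the following statements are equivalent.

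(i) In every economy with feedback $a$ and a stable REE, $\theta_t\to\bar\theta$ on almost every stable path.

(ii) $a\le1/2$.

On the paths of Theorem 5.1(ii), a projection facility which acts when beliefs leave $\bar\theta+\mathcal E$ is never used. Yet this set is convex, contains only beliefs with a stable law of motion, and is contracted to its centre by the E-stability equation. A facility which guarantees convergence must therefore do more than exclude explosive beliefs.

The economy of Theorem 5.1 also satisfies the hypotheses of Zenner (1994, Theorem 5.3). By that theorem, replacing $Z_t^{-1}$ in (2.2) by $(\sum_{s\le t}z_s'z_s)^{-1}$ yields $\theta_t\to\bar\theta$ a.s. In this economy the simpler procedure is the more reliable one.

## Prescribed Dynamics

**Theorem 5.3:** Let $1/2<a<1$ and $0<\epsilon<1$. Let $f$ be a smooth vector field on $\mathbb R^k$ with flow $\varphi^f$ and a trap $K_f$. The economy of Theorem 5.1 can be chosen, together with a linear map $\Pi$, so that the following holds for all initial values. With positive probability the conclusions of Theorem 5.1(i) hold and, for all large $t$, the vector $\eta_t=\Pi(\theta_t-\bar\theta)$ is within $\epsilon$ of $K_f^*$ and satisfies

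$$\|\eta_{t'}-\varphi^f_{\log(t'/t)}(\eta_t)\|\le\epsilon\qquad\text{for }t\le t'\le t/\epsilon .$$

**Proof:** In Step 1 of Proposition 4.4, append to $\eta$ further coordinates $\eta^\circ$ with $\dot\eta^\circ=f(\eta^\circ)$. The trap of (4.4) works for all large $S$, so its product with $K_f$ is a trap.

Every later step retains $\eta^\circ$ as a block of belief coordinates, so in the end $\eta^\circ=\Pi d$ for a linear map $\Pi$. There are finitely many steps. By the last assertion of Lemma 4.2, we can thus make $\operatorname{dist}(\eta^\circ,K_f^*)$ and $\|\dot\eta^\circ-f(\eta^\circ)\|$ arbitrarily small on a neighbourhood of the range of the final trap. Gronwall's inequality on $[0,\log(1/\epsilon)]$ and Proposition 4.8, with sufficiently small $K'$ and tolerance, give the result. ■

**Example 5.4:** Let $f$ be the planar field $\dot\varrho=\varrho(1-\varrho^2)$, $\dot\alpha=1$ in polar coordinates. Any thin annulus around the unit circle is a trap. By Theorem 5.3, two linear combinations of the estimates can rotate near that circle forever, making one turn each time the sample size grows by a factor of about $e^{2\pi}$. The true model (4.6) is static, with a single i.i.d. explanatory variable. The rotation is caused entirely by the additional regressors which the agents use. □

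We close with the limits of these results. Theorem 3.3 does not assert that paths are stable. It does show that any economy as in Theorem 5.1 needs at least $1/(2a-1)$ regressors, so large models are unavoidable for $a$ near $1/2$. Our construction uses many more, and it does not show that the phenomenon is typical. We have not determined the smallest possible number of regressors, nor whether the exogenous variables can be dispensed with.
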